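# From Classes to Games: The Polynomial Cost of Discovery at Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, fixed rank makes finding an approximate Nash equilibrium as cheap as checking one, but does this hold game by game? We show that it does not, and we determine the largest possible gap up to one logarithm. We consider bounded $k\times k$ zero-sum games with a known, fixed rank bound, unit-variance Gaussian payoff queries, constant confidence, and a constant-factor verification margin. The cost of a game is measured over its relabelings. Already at rank one and fixed small accuracy, there is a game in which every sufficiently accurate candidate can be verified with $O(1)$ queries, while discovery needs $\Omega(k)$. Maximized over games and accuracies, this ratio is $\widetilde\Theta(k)$ at every fixed rank. If the verifier receives the most helpful candidate, the largest ratio remains $\widetilde\Theta(k)$ at rank one and becomes $\widetilde\Theta(k^{3/2})$ at every higher fixed rank. The example attaining $k^{3/2}$ uses accuracy $\varepsilon\le k^{-3/4}$ and payoffs on the boundary of the allowed range. The upper bounds follow from the curvature of the set of low-rank matrices and from a procedure that exactly solves a nearby game of the same rank bound.

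## 1 Introduction

A learner who observes a zero-sum game through noisy payoff entries can face two tasks. In *verification*, it is handed a strategy pair and must decide whether the pair is an approximate equilibrium. In *discovery*, it must produce such a pair itself.

Anonymous (2027) compares the worst-case costs of these tasks. For $k\times k$ games at fixed accuracy and confidence, verification takes $O(k)$ queries and discovery can need $\Omega(k\log\log k)$. A fixed rank bound brings discovery down to $\Theta(k)$. At rank one the minimax rate is $\Theta(k\varepsilon^{-2})$, even though the learner is given no *anchors*, that is, no reference rows and columns that span the matrix. That work leaves the instance-dependent theory open. *Does fixed rank keep discovery close to verification on each game, and if not, how far apart can the two costs be?*

We show that they can be polynomially far apart. Anchors give a verifier information about entries it never observes. Finding the anchors can cost as much as solving the hardest game in the class. This expense is invisible in a minimax bound, but it can dominate on a particular game.

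**Main contributions.** All results concern fixed rank, Gaussian queries, and constant confidence. Every procedure must be correct on the whole rank class.

- **Polynomial separations.** For every rank and $\varepsilon\le1/(2\sqrt k)$, we construct a game in which every accurate candidate is verified with $O(\varepsilon^{-2})$ queries, while discovery needs $\Omega(k\varepsilon^{-2})$ (Theorem 3.1). At rank one this extends to fixed small accuracy. For rank at least two and $\varepsilon\le k^{-3/4}$, a well-chosen candidate saves a factor $\Omega(k^{3/2})$ (Theorem 3.2).
- **A matching limit on what any candidate can save.** The saving is $O(k\log k)$ at rank one and $O(k^{3/2}\log k)$ at higher rank. One policy attains these bounds on all games at once, up to an iterated logarithm of the verification cost (Theorem 4.1).
- **A matching limit when every accurate candidate is easy to check.** In this case the ratio is $O(k\log k)$ at every fixed rank (Theorem 5.2).

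**Connection to the COLT 2025 open problem.** Maiti (2025) asks for the instance-dependent cost of finding an equilibrium from noisy queries. Our results show that, under a rank promise, the cost of checking an answer cannot be that characterization. They also give its worst approximation factor.

## 2 Problem Setup and Verification

### 2.1 Observation Model and Instance Costs

Let $k\ge2$ and $0<\varepsilon\le1/8$. The norm $\|\cdot\|$ is the largest absolute entry of a vector or matrix. Let $\mathcal F_r$ be the set of matrices in $[-1,1]^{k\times k}$ of rank at most $r$. A query to $(i,j)$ returns a fresh $\mathcal N(A_{ij},1)$ sample. Constants $c,C$ are universal, and $c_r,C_r$ depend only on $r$.

The row player maximizes. For mixed strategies $z=(x,y)$, put

$$g_{ij}(A,z)=(Ay)_i-(x^\top A)_j,\qquad \mathrm{Gap}_A(z)=\max_{i,j}g_{ij}(A,z).$$

The gap is nonnegative and is convex in each of $A$ and $z$. Call $z$ **valid** if neither player gains more than $\varepsilon$ by deviating, and **good** if $\mathrm{Gap}_A(z)\le\varepsilon/4$. A pair with gap at most $\varepsilon$ is valid, and a valid pair has gap at most $2\varepsilon$.

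We use the guarantees of Anonymous (2027), with error probability $1/10$. On every $A\in\mathcal F_r$, both kinds of procedure below must stop almost surely.

- A *discovery policy* $\pi$ returns a valid pair with probability at least $9/10$.
- A *verifier* $\phi$ receives a pair. It accepts a good pair with probability at least $9/10$, and an invalid pair with probability at most $1/10$.

Write $A'\sim A$ if $A'$ arises from $A$ by permuting rows and columns. Taking the worst such relabeling prevents a procedure from hard-coding the answer. With $\tau$ the number of queries, define

$$D_r(A)=\inf_\pi\max_{A'\sim A}\mathbb E^\pi_{A'}\tau,$$

$$V^{\rm all}_r(A)=\inf_\phi\max_{A'\sim A}\ \sup_{z\text{ good for }A'}\mathbb E^\phi_{A',z}\tau,\qquad
V^{\rm best}_r(A)=\inf_\phi\max_{A'\sim A}\ \inf_{z\text{ good for }A'}\mathbb E^\phi_{A',z}\tau .$$

Thus $V_r^{\rm best}\le V_r^{\rm all}$. Let $\Gamma^{\rm all}_r(k)$ and $\Gamma^{\rm best}_r(k)$ be the suprema of $D_r/V^{\rm all}_r$ and $D_r/V^{\rm best}_r$ over $A\in\mathcal F_r$ and $0<\varepsilon\le1/8$. We count only queries and do not claim computational efficiency.

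**Theorem 2.1 (The discovery overhead at fixed rank).** *Fix $r\ge1$. Put $\kappa=1$ if $r=1$ and $\kappa=3/2$ if $r\ge2$. For all $k\ge k_0(r)$,*

$$c_rk\le\Gamma^{\rm all}_r(k)\le C_rk\log k,\qquad c_rk^{\kappa}\le\Gamma^{\rm best}_r(k)\le C_rk^{\kappa}\log k .$$

This combines Theorems 3.1, 3.2, 4.1 and 5.2.

### 2.2 What Cheap Verification Implies

A verifier cannot stop early on a candidate that is invalid in a statistically similar game.

**Lemma 2.2 (Stability of a verified candidate).** *Suppose a verifier has expected cost at most $t$ on $A\in\mathcal F_r$ and a good pair $z$. Let $N_{ij}$ be its expected number of queries to $(i,j)$. Then $t\ge3/4$, and the following hold for $0<\alpha\le1/(4\sqrt t)$.*

1. *The pair $z$ is valid for every $B\in\mathcal F_r$ with $\sum N_{ij}(A_{ij}-B_{ij})^2\le1$. This includes every $B\in\mathcal F_r$ with $\|B-A\|\le\alpha$.*
2. *We have $\mathrm{Gap}_B(z)\le3\varepsilon$ for every real matrix $B$ of rank at most $r$ with $\|B-A\|\le\alpha/2$.*

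Appendix A contains the proof and the sampling tools.

## 3 Lower Bounds: Hidden Answers and Hidden Anchors

In our first example, verification costs about as much as estimating one payoff. Discovery costs as much as on the hardest game, up to a logarithm.

**Theorem 3.1 (Every good candidate can save a factor $k$).** *Let $r\ge1$, $k\ge k_0(r)$, and $0<\varepsilon\le1/(2\sqrt k)$. There is $A\in\mathcal F_r$ with*

$$V^{\rm all}_r(A)\le C_r\varepsilon^{-2},\qquad D_r(A)\ge c_rk\varepsilon^{-2}.$$

*For $r=1$, the conclusion also holds for every $0<\varepsilon\le10^{-3}$.*

**Proof idea.** A block of $2r$ special rows and columns has entries of size about $\varepsilon\sqrt k$. Every valid pair must put mass at least $k^{-1/2}$ on certain special actions, and locating them takes $\Omega(k\varepsilon^{-2})$ queries. A candidate has at most $\sqrt k$ such heavy actions on each side, so the verifier searches $k$ cells instead of $k^2$. Once it has found an invertible $r\times r$ block, a coarse scan and $2r$ accurate estimates control all deviations (Appendix B).

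At rank two, even the scan of the rows can be avoided.

**Theorem 3.2 (One good candidate can save a factor $k^{3/2}$).** *Let $r\ge2$, $k\ge k_0(r)$, and $0<\varepsilon\le k^{-3/4}$. There is $A\in\mathcal F_r$ with*

$$V^{\rm best}_r(A)\le C_rk^{-1/2}\varepsilon^{-2},\qquad D_r(A)\ge c_rk\varepsilon^{-2}.$$

At $\varepsilon=k^{-3/4}$, verification takes $O(k)$ queries and discovery takes $\Omega(k^{5/2})$.

**Proof idea.** Half of the rows tie as best responses. A few hidden entries raise the rank from one to $r$. A learner who misses them cannot exclude a single slightly better row, so it must examine the tied rows at accuracy $\varepsilon$. The helpful candidate includes the hidden rows and columns in its support. They show that the rank bound is attained. The payoff bound $A_{ij}\le1$ on the hidden columns then limits every row's gain, although almost no rows have been sampled (Appendix C).

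*Remark 3.3* (**What the examples use**). In Theorem 3.1 the anchors are part of every correct answer, and for $\varepsilon\le1/(2\sqrt k)$ the test does not exploit the payoff boundary. In Theorem 3.2 the candidate identifies the anchors through small weights, and the proof does use the boundary. Theorem 5.2 shows that the choice of candidate is essential there.

## 4 Upper Bounds: The Most a Candidate Can Save

**Theorem 4.1 (Discovery against the best candidate).** *Let $A\in\mathcal F_r$, let $V=V_r^{\rm best}(A)$, and let $\kappa$ be as in Theorem 2.1. Then*

$$D_r(A)\le C_rk^\kappa\log(2k)\,V.$$

*A single policy, given only $k,r,\varepsilon$, has expected cost at most $C_rk^\kappa\log\big(k\log(V+3)\big)V$ on every $A\in\mathcal F_r$. With no rank restriction, $D_k(A)\le Ck\log(2k)\,V_k^{\rm best}(A)$.*

We do not claim that the last bound is tight. It shows that, for large $k$, a rank-two promise makes the largest overhead greater than it is with no promise.

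*Remark 4.2* (**Why the exponent is $3/2$**). Put $\alpha\approx V^{-1/2}$, and let $\theta$ be the distance from $A$ to the matrices of rank below $r$. If $\theta$ is large, reading the whole table at accuracy $\theta$ finds anchors with about $k^2/\theta^2$ queries.

If $\theta$ is small, write $A=L+uv^\top$ with $\operatorname{rank}L<r$ and $uv^\top$ of size about $\theta$. The two matrices $L+(u\pm s\xi)(v\pm s\chi)^\top$ have rank at most $r$, and their average is $A+s^2\xi\chi^\top$. By convexity of the gap, the candidate therefore tolerates perturbations of size about $\alpha^2/\theta$ that leave the rank class. An unstructured solver then needs only about $k\theta^2/\alpha^4$ queries. The two costs meet at $k^{3/2}/\alpha^2$ (Appendix D).

## 5 Discovery When Every Candidate Is Easy to Verify

If all good candidates are cheap to verify, discovery only has to find one of them. The budget may be far below $k\varepsilon^{-2}$, so we cannot simply solve the game at accuracy $\varepsilon$. We instead solve a nearby game exactly.

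**Theorem 5.1 (An exact equilibrium of a nearby low-rank game).** *For $0<\gamma\le1$, there is a procedure using at most $C_rk\gamma^{-2}\log(2k)$ queries with the following guarantee. For every $A\in\mathcal F_r$, with probability at least $9/10$, it returns an exact equilibrium of some real matrix $B$ with $\operatorname{rank}B\le r$ and $\|B-A\|\le\gamma$.*

The procedure does not learn $B$, which may have large entries that it never sees.

**Theorem 5.2 (Discovery against all good candidates).** *For every $A\in\mathcal F_r$,*

$$D_r(A)\le C_rk\log(2k)\,V^{\rm all}_r(A).$$

**Proof idea.** Stability of every good pair forces the gap functions of $A$ and of any nearby rank-$r$ game to almost agree on good pairs. By convexity, every exact equilibrium of the nearby game is good for $A$. Theorem 5.1 supplies one, and the verifier checks it (Appendix E). This policy is built from the verifier, so it may depend on $A$ up to relabeling.

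## 6 Related Work

**Noisy equilibrium learning.** The model, the verification margin, and the comparison of discovery with verification are taken from Anonymous (2027). Our examples are consistent with its minimax theorems and show that they have no game-by-game counterpart. Maiti et al. (2023; 2024) give instance-dependent bounds for games with two actions on one side and for pure equilibria. Our generic solver is the self-play method of Bai et al. (2022).

**Locating informative observations.** Karnin (2016) separates search from verification in structured bandits. Simchowitz et al. (2017) measure cost over relabelings to expose moderate-confidence effects. Wagenmaker and Foster (2023) show that learning an optimal sampling allocation has a cost that asymptotic rates miss. The closest result is by Saad et al. (2026), who separate the costs of locating and certifying informative comparisons in Condorcet winner identification. At constant confidence those costs can differ by a factor of the number of arms.

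The idea of hiding informative observations is therefore not ours. Our contributions are its realization in low-rank games, the superlinear factor $k^{3/2}$, and the matching upper bounds.

**Low-rank methods.** Instance-dependent bounds for low-rank bandits appear in Katariya et al. (2017) and Jedra et al. (2024), for objectives other than equilibria. We use maximum-volume crosses (Goreinov et al., 1997), cross approximation (Bebendorf, 2000), and rook pivoting (Neal and Poole, 1992). The loop in Theorem 5.1, which enlarges a surrogate after each failed check, follows the response compression of Anonymous (2027). What we add is the guarantee that the output exactly solves a nearby game of the same rank bound.

## 7 Conclusion

At fixed rank, discovery can cost polynomially more than verification on an individual game. Up to a logarithm, the largest ratio is $k$ against all good candidates. Against the best candidate it is $k$ at rank one and $k^{3/2}$ at higher rank. We leave open the remaining logarithm, the dependence on growing rank, and whether the exponent $3/2$ persists when payoffs stay away from $\pm1$.

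## A Sampling and Change-of-Measure Tools

Every estimate uses fresh observations. A mixed payoff such as $(Ay)_i$ is sampled by drawing $j\sim y$ and querying $(i,j)$, which gives a constant subgaussian proxy. We use four known facts.

- **Estimation.** One can estimate $d$ such means to accuracy $q$, with total failure probability $\delta$, from $Cd\lceil q^{-2}\log(2d/\delta)\rceil$ samples.
- **Median elimination** (Even-Dar et al., 2006). For $q\le1$, with $Cdq^{-2}\log(2/\delta)$ samples and failure probability $\delta$, one can find a $q$-near maximizer of $d$ such means and estimate their maximum to accuracy $q$.
- **Self-play** (Bai et al., 2022; the Gaussian form is Theorem E.6 of Anonymous, 2027). Let $q\le1/2$ and $\delta\le1/4$. In any game with entries in $[-1,1]$ and at most $3k$ actions per player, one can find a pair of gap at most $q$ with probability $1-\delta$. The expected cost is at most $Ckq^{-2}\log(k/\delta)$.
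- **Change of measure** (Kaufmann et al., 2016). If $N_{ij}$ are the finite expected query counts under $A$, the transcript laws satisfy $\mathrm{KL}(P_A\|P_B)=\frac12\sum N_{ij}(A_{ij}-B_{ij})^2$.

**Proof of Lemma 2.2.** If $z$ is invalid for $B\in\mathcal F_r$, data processing applied to the acceptance event gives

$$\sum N_{ij}(A_{ij}-B_{ij})^2\ge2\,\mathrm{kl}(0.9,0.1)>3.$$

This proves part 1. Choose $i$ with $x_i\le1/2$. Then $z$ is invalid for $e_i\mathbf 1^\top$, so $4t>3$. In particular, $\alpha<1$.

For part 2, put $B'=B/(1+\alpha/2)$. Then $B'\in\mathcal F_r$ and $\|B'-A\|\le\alpha$. Hence $\mathrm{Gap}_B(z)\le(1+\alpha/2)\,2\varepsilon\le3\varepsilon$. ∎

**Lemma A.1 (Hiding a perturbation).** *Let $A^0$ be fixed and $A^\omega$ random, with $\mathbb E_\omega(A^\omega_{ij}-A^0_{ij})^2\le m$ for every cell. Truncate a policy after $Q$ queries, and let $E_\omega$ be events of the truncated transcript. Then*

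$$\big|\mathbb E_\omega P_{A^\omega}(E_\omega)-\mathbb E_\omega P_{A^0}(E_\omega)\big|\le\tfrac12\sqrt{Qm}.$$

*Proof.* The query counts under $A^0$ do not depend on $\omega$, so $\mathbb E_\omega\mathrm{KL}(P_{A^0}\|P_{A^\omega})\le Qm/2$. Apply the inequalities of Pinsker and Jensen. ∎

A *test* is a procedure with a deterministic query cap that, on every game in $\mathcal F_r$, accepts each invalid pair with probability at most $1/4$. It may reject good pairs.

**Lemma A.2 (From a test to a verifier).** *A test with cap $Q\ge1$ yields a verifier of expected cost $O(Q)$ on every input that the test accepts with probability at least $3/4$.*

*Proof.* Alternate queries between two processes, and return the first decision.

The first process repeats the test, padded to $Q$ queries, and accepts when acceptances outnumber rejections by three. By gambler's ruin, it accepts an invalid pair with probability at most $1/27$. On the stated inputs it needs at most six repetitions in expectation.

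The second process estimates every entry to accuracy $\varepsilon/8$, with failure probability $1/20$. It accepts exactly when the empirical gap is at most $\varepsilon/2$. This process always stops, and it is the only one that can reject. Both error probabilities of the combined procedure are below $1/10$. ∎

## B Proof of Theorem 3.1

### B.1 Construction

Put $\eta=\min\{9/10,\varepsilon\sqrt k\}$ and $\mu=4\varepsilon/\eta$. For $k\ge(480r)^2$, the hypotheses give $\mu\ge4/\sqrt k$ and $r\mu\le1/120$. The case $\eta=9/10$ arises only when $r=1$.

Assign a vector $u_i\in\mathbb R^r$ to each action. For $l\in[r]$, two *special* actions $l^\pm$ receive $\mu\mathbf 1\pm e_l$. All other actions receive $\mu\mathbf 1$. Set

$$A_{ij}=\eta\langle u_i,u_j\rangle .$$

The $4r$ cells $(l^\sigma,l^{\sigma'})$ are within $3\mu\eta$ of $\sigma\sigma'\eta$, and we call them *large*. All other entries have magnitude at most $3\mu\eta$. Thus $A\in\mathcal F_r$.

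For every $w\in\mathbb R^r$, the numbers $\max_i\langle u_i,w\rangle$ and $-\min_i\langle u_i,w\rangle$ both lie in $[(1-r\mu)\|w\|,(1+r\mu)\|w\|]$. With $\bar u(x)=\sum_ix_iu_i$, this gives

$$\mathrm{Gap}_A(x,y)\ge\eta(1-r\mu)\big(\|\bar u(x)\|+\|\bar u(y)\|\big)\ge\tfrac{119}{121}\big(\|x^\top A\|+\|Ay\|\big).\tag{1}$$

A valid pair therefore has $\|\bar u(x)\|,\|\bar u(y)\|\le3\mu/4$. Since $\bar u(x)_l=\mu+x_{l^+}-x_{l^-}$, it satisfies

$$x_{l^-}\ge\mu/4,\qquad y_{l^-}\ge\mu/4\qquad(l\in[r]).\tag{2}$$

### B.2 Discovery

Let a policy have expected cost at most $t$ on all relabelings, and put $Q=10t$. Let $A^\omega$ be obtained by independent uniform permutations of rows and columns. Let $A^0$ be the constant matrix with entries $\eta r\mu^2$.

The matrix $A-A^0$ has $4r^2$ entries of magnitude at most $2\eta$ and at most $4rk$ entries of magnitude $4\varepsilon$. Its other entries vanish. Lemma A.1 therefore applies with $m=80r^2\varepsilon^2/k$.

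Let $E_\omega$ be the event that the policy stops within $Q$ queries and puts mass at least $\mu/4$ on the image of row $1^-$. By (2) and Markov's inequality, $P_{A^\omega}(E_\omega)\ge0.8$. At most $4/\mu\le\sqrt k$ rows can have this much mass, so $\mathbb E_\omega P_{A^0}(E_\omega)\le k^{-1/2}\le0.1$. Hence $Qm\ge1$, and $t\ge c_rk\varepsilon^{-2}$.

### B.3 Verification

Given $(x,y)$ and an unknown $B\in\mathcal F_r$, run the following test with total estimation failure probability $1/4$. Accept if all its requirements are met.

1. Let $I$ and $J$ be the rows and columns of mass at least $\mu/4$. Use median elimination to pick $4r$ cells of $I\times J$ in turn, or all cells if there are fewer. Each pick has magnitude within $\eta/4$ of the largest among the unpicked cells.
2. Estimate the submatrix on the picked rows and columns to accuracy $\eta/(40r)$. Require ordered $r$-tuples $S,T$ on which the estimate is within $\eta/(20r)$ of $\eta\,\mathrm{Id}$, and fix such tuples.
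3. Estimate $\max_i\|B_{i,T}\|_1$ and $\max_j\|B_{S,j}\|_1$ to accuracy $\eta/10$. Require both estimates to be at most $1.2\eta$. Skip this step if $\eta=9/10$.
4. Estimate $\|(By)_S\|+\|(x^\top B)_T\|$ to accuracy $\varepsilon/6$. Require the estimate to be at most $\varepsilon/2$.

**Cost.** Since $|I||J|\le\eta^2/\varepsilon^2$, Step 1 costs $C_r\varepsilon^{-2}$. Each quantity in Step 3 is a maximum of $2^rk$ signed sums. When that step is run, it costs $C_rk\eta^{-2}=C_r\varepsilon^{-2}$. Steps 2 and 4 obey the same bound.

**Soundness.** Suppose the estimates are accurate and the test accepts. Then $H=B_{S,T}$ is within $\eta/(10r)$ of $\eta\,\mathrm{Id}$, so $\|Hw\|,\|H^\top w\|\ge0.9\eta\|w\|$ for all $w$. Both maxima in Step 3 are at most $1.3\eta$. If that step was skipped, this follows from $r=1$ and $\|B\|\le1$.

The rank bound gives $B=B_{:,T}H^{-1}B_{S,:}$. Therefore

$$\mathrm{Gap}_B(x,y)\le\|By\|+\|x^\top B\|\le\tfrac{13}{9}\big(\|(By)_S\|+\|(x^\top B)_T\|\big)\le\tfrac{13}{9}\cdot\tfrac{2\varepsilon}{3}<\varepsilon .$$

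**Acceptance on $A$.** Let $B\sim A$, let $(x,y)$ be good, and suppose the estimates are accurate. Step 1 picks every large cell of $I\times J$. By (2), these include all cells $(l^-,l^-)$. Step 2 then succeeds because $3\mu\le1/(40r)$.

In any tuples that pass Step 2, the diagonal cells are large and the other cells are not. So each of $S,T$ contains exactly one special action for each $l$. Both maxima in Step 3 are consequently at most $\eta(1+3r\mu)\le1.1\eta$. By (1), the quantity in Step 4 is at most $\varepsilon/3$. The test accepts, and Lemma A.2 completes the proof. ∎

## C Proof of Theorem 3.2

### C.1 Construction

Put

$$\nu=k^{-1/4},\qquad h=\varepsilon k^{1/4}/8,\qquad \eta=r\varepsilon\sqrt k .$$

For large $k$ we have $\eta\le1$, $\nu\le1/4$, and $h\le\nu/2$. Also $h\nu=\varepsilon/8$ and $\nu\eta=8rh$.

Choose a set $P$ of $\lceil k/2\rceil$ rows and a column $o$. Let $w_o=\nu$ and $w_j=1$ for $j\ne o$. Choose distinct rows $a_1,\dots,a_{r-1}\notin P$ and distinct columns $b_l^\pm\ne o$ for $l<r$. Define

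$$A^0=\mathbf 1_Pw^\top,\qquad A=A^0+\eta\sum_{l<r}e_{a_l}\big(e_{b_l^+}-e_{b_l^-}\big)^\top .$$

Then $A\in\mathcal F_r$, and $(e_p,e_o)$ is an exact equilibrium for each $p\in P$.

### C.2 Discovery

Let a policy have expected cost at most $t$ on all relabelings, and put $Q=10t$. We compare $A^0$ with two random games.

The first is $A$ with the rows outside $P$ and the columns other than $o$ permuted uniformly. Here Lemma A.1 applies with $m=8r^3\varepsilon^2/k$.

The second is $B^i=A^0+3\varepsilon e_ie_o^\top\in\mathcal F_2$, with $i$ uniform in $P$. Here it applies with $m=18\varepsilon^2/k$. The game $B^i$ has value $\nu+3\varepsilon$, and $x$ earns at most $\nu+3\varepsilon x_i$ against column $o$. So every valid pair for $B^i$ has $x_i\ge1/3$.

Suppose $t\le c_rk\varepsilon^{-2}$, with $c_r$ so small that both comparison errors are at most $0.1$. The first comparison gives $P_{A^0}(\tau\le Q)\ge0.8$. At most three rows have mass at least $1/3$, so

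$$\mathbb E_iP_{A^0}(\tau\le Q,\ x_i<1/3)\ge0.8-6/k\ge0.7 .$$

By the second comparison, the policy errs on some $B^i$ with probability at least $0.6$. This contradicts its correctness on $\mathcal F_r$.

### C.3 Verification

The helpful candidate puts mass $1-\varepsilon/32$ on a row $p\in P$ and on column $o$. It spreads the remaining mass evenly over the rows $a_l$ and over the columns $b_l^\pm$. In any game with entries in $[-1,1]$, its gap is within $\varepsilon/8$ of the gap of $(e_p,e_o)$. It is therefore good for $A$.

On an unknown $B\in\mathcal F_r$, the test makes three checks, with total estimation failure probability $1/4$.

1. The supports of $x$ and $y$ have sizes $r$ and $2r-1$. Each contains an action of mass at least $1-\varepsilon/32$. Call these actions $p$ and $o$.
2. Estimate the block on the supports to accuracy $h/2$. Under some naming $a_l,b_l^\pm$ of the other support actions, the estimate must be within $h/2$ of the corresponding block of $A$.
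3. Estimate $\min_{j\ne o}B_{pj}$ to accuracy $1/4$. The estimate must be at least $3/4$.

The cost is $C_r(h^{-2}+k)\le C_rk^{-1/2}\varepsilon^{-2}$. On every relabeling of $A$, the corresponding helpful candidate passes whenever the estimates are accurate.

**Soundness.** Suppose the estimates are accurate and the test accepts. The support block is then within $h$ of its template. Consider a combination of rows

$$f=\lambda_0B_{p,:}+\sum_{l<r}\lambda_lB_{a_l,:},\qquad \Lambda=\max_{1\le l<r}|\lambda_l| .$$

Choose $l$ attaining $\Lambda$, and let $b$ be the column $b_l^\pm$ whose sign matches $\lambda_l$. Since $rh\le\eta/2$,

$$f_b\ge\lambda_0B_{pb}+\eta\Lambda/2,\qquad 1-h\le B_{pb}\le1.\tag{3}$$

If $f=0$, we may assume $\lambda_0\ge0$, and (3) forces all coefficients to vanish. The $r$ support rows are thus independent. By the rank bound, every row of $B$ is such a combination.

If $f$ is a row of $B$, then $f_b\le1$, and (3) yields $\lambda_0\le1+2h-\eta\Lambda/2$. Using $\nu/2\le B_{po}\le2\nu$, we get

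$$f_o\le\lambda_0B_{po}+rh\Lambda\le B_{po}+4h\nu+\Lambda\big(rh-\nu\eta/4\big)\le B_{po}+\varepsilon/2 .$$

So no row gains more than $\varepsilon/2$ against $(e_p,e_o)$. No column gains at all, because $B_{pj}\ge1/2\ge B_{po}$ for $j\ne o$. Hence $\mathrm{Gap}_B(x,y)\le\varepsilon/2+\varepsilon/8<\varepsilon$. Apply Lemma A.2. ∎

## D Proof of Theorem 4.1

Let $d_r(A)$ be the distance in $\|\cdot\|$ from $A$ to the real matrices of rank below $r$. We give one routine for large $d_r(A)$ and one for small $d_r(A)$.

### D.1 Games Far from Lower Rank

**Lemma D.1 (Maximum-volume cross).** *Let $M$ have rank $r$. Let $H=M_{I,J}$ be an $r\times r$ submatrix of largest absolute determinant, with least singular value $\sigma$. Then $M=UHW^\top$, where $U=M_{:,J}H^{-1}$ and $W^\top=H^{-1}M_{I,:}$ have entries in $[-1,1]$. Moreover, $d_r(M)\le r\sigma$, and $M=L+uv^\top$ with $\operatorname{rank}L<r$ and $\|uv^\top\|\le r^2d_r(M)$.*

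*Proof.* The entry bounds follow from Cramer's rule. Let $a,b$ be unit left and right singular vectors for $\sigma$. Subtracting $\sigma(Ua)(Wb)^\top$ from $M$ lowers its rank, and this term has norm at most $r\sigma$. Finally, every matrix of rank below $r$ is singular on $I\times J$, so $\sigma\le r\,d_r(M)$. ∎

**Lemma D.2 (Anchor search).** *For $0<\alpha,\theta\le1$ and $\delta\le1/4$, there is a routine that uses at most $C_r(k^2\theta^{-2}+k\alpha^{-2})\log(k/\delta)$ queries and either returns a pair or abstains. For every $A\in\mathcal F_r$, with probability at least $1-\delta$:*

1. *any returned pair is valid;*
2. *a pair is returned if $d_r(A)>\theta$ and some pair is valid for all $B\in\mathcal F_r$ with $\|B-A\|\le\alpha$.*

*Proof.* Estimate all entries to accuracy $\theta'=\theta/(8r^2)$. Choose $M\in\mathcal F_r$ of rank exactly $r$ that is within $\theta'$ of the estimates, and abstain if there is none. Take $I,J,H,U,W$ from Lemma D.1.

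Estimate all entries in rows $I$ and columns $J$ to accuracy $\alpha/(30r^2)$. Let $\mathcal K\subseteq\mathcal F_r$ be the set of matrices consistent with both rounds of estimates. Return a pair that is valid for all of $\mathcal K$, if one exists.

When the estimates are accurate, $A\in\mathcal K$. This proves part 1. For part 2, it suffices to show $\|B-A\|\le\alpha$ for all $B\in\mathcal K$.

Assume $d_r(A)>\theta$. Then $M$ exists, since $A$ qualifies. Also $d_r(M)\ge\theta/2$, so $\sigma_{\min}(H)\ge\theta/(2r)$. For $B\in\mathcal K$, put $H_B=B_{I,J}$. Since $\|B-M\|\le2\theta'$, we have $\sigma_{\min}(H_B)\ge\theta/(4r)$.

Define $U_B=B_{:,J}H_B^{-1}$ and $W_B^\top=H_B^{-1}B_{I,:}$. In the identity

$$(U_B-U)H_B=(B-M)_{:,J}-U(H_B-H),$$

the right side has entries of magnitude at most $4r\theta'=\theta/(2r)$. Each row of $U_B-U$ therefore has $\ell_1$ norm at most $2r$. So each row of $U_B$ has $\ell_1$ norm at most $3r$, and the same holds for $W_B$.

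Put $\Delta=B-A$. From $A=U_AA_{I,:}$ and $B=B_{:,J}W_B^\top$ we obtain

$$\Delta=\Delta_{:,J}W_B^\top+U_A\Delta_{I,:}-U_A\Delta_{I,J}W_B^\top .$$

Thus $\|\Delta\|\le(6r+9r^2)\cdot2\alpha/(30r^2)\le\alpha$. ∎

### D.2 Games Close to Lower Rank

Call a good pair $z$ **$\beta$-robust** if $\mathrm{Gap}_{A+\beta\xi\chi^\top}(z)\le3\varepsilon$ for all $\xi,\chi\in\{-1,1\}^k$. These perturbed matrices need not have rank at most $r$.

**Lemma D.3 (Curvature gives robustness).** *In the setting of Lemma 2.2, suppose $d_r(A)\le\theta$ and $\theta\ge\alpha$. Then $z$ is $\beta$-robust for $\beta=\alpha^2/(36r^2\theta)$.*

*Proof.* By Lemma D.1, $A=L+uv^\top$ with $\operatorname{rank}L<r$ and $\|u\|,\|v\|\le r\sqrt\theta$. If $\operatorname{rank}A<r$, take $u=v=0$. The matrices

$$B_\pm=L+(u\pm\sqrt\beta\,\xi)(v\pm\sqrt\beta\,\chi)^\top$$

have rank at most $r$ and satisfy $\|B_\pm-A\|\le2r\sqrt{\beta\theta}+\beta\le\alpha/2$. By Lemma 2.2, the gap of $z$ is at most $3\varepsilon$ in both. Their average is $A+\beta\xi\chi^\top$, so convexity proves the claim. ∎

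**Lemma D.4 (Discovery from robustness).** *For $0<\beta\le1$ and $\delta\le1/4$, there is a routine of expected cost at most $Ck\beta^{-2}\log(k/\delta)$ that either returns a pair or abstains. For every $A\in[-1,1]^{k\times k}$, with probability at least $1-\delta$:*

1. *any returned pair is valid;*
2. *a pair is returned if $\beta\le8\varepsilon$ or if $A$ has a $\beta$-robust pair.*

*Proof.* If $\beta\le8\varepsilon$, run self-play to gap $\varepsilon$. Otherwise put $\mu=2\varepsilon/\beta<1/4$. The routine below has three sampling stages. Give each failure probability $\delta/3$, and assume that all succeed.

**The routine.** Run self-play to gap $\beta/8$, obtaining $(\bar x,\bar y)$. Let $a$ and $b$ be its heaviest row and column. For mixed strategies $x',y'$, write

$$\tilde x=(1-\mu)e_a+\mu x',\qquad \tilde y=(1-\mu)e_b+\mu y'.$$

Consider the following $2k-1$ functions of $(x',y')$:

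$$\begin{aligned}
&(Ay')_a-(x'^\top A)_b-\beta/8,\\
&(A\tilde y)_i-(A\tilde y)_a+\beta\qquad(i\ne a),\\
&(\tilde x^\top A)_b-(\tilde x^\top A)_j+\beta\qquad(j\ne b).
\end{aligned}\tag{4}$$

On the product of simplices, each is a linear form with coefficients in $[-3,3]$. Let $M$ be the matrix with these forms as rows, together with the two rows $\pm(\mathbf 1^\top,-\mathbf 1^\top)$.

Each entry of $M/3$ is a known constant plus a combination of at most four entries of $A$, with squared weights summing to at most one. A unit-variance Gaussian query to $M/3$ can therefore be simulated with four queries and private noise.

Run self-play on $M/3$ to gap $\beta/384$. Normalize the two halves of its column strategy $w=(w_1,w_2)$ to obtain $(x',y')$, and abstain if a half is zero. Estimate all the functions (4) to accuracy $\beta/16$. Return $(\tilde x,\tilde y)$ if all estimates are at most $\beta/8$.

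**Part 1.** If a pair is returned, all the functions are at most $\beta/4$. Then $a$ and $b$ are best responses, and

$$\mathrm{Gap}_A(\tilde x,\tilde y)=\mu\big((Ay')_a-(x'^\top A)_b\big)\le3\mu\beta/8<\varepsilon .$$

**Part 2.** Let $z=(x,y)$ be $\beta$-robust, and fix $i,j$. Let $\sigma\in\{-1,1\}$ be the sign of $y_j-x_i$. Take $\xi_i=1$, $\chi_j=\sigma$, $\xi_l=-\sigma$ for $l\ne i$, and $\chi_l=1$ for $l\ne j$. Then $g_{ij}(\xi\chi^\top,z)=2-2\min\{x_i,y_j\}$, so

$$g_{ij}(A,z)+2\beta\big(1-\min\{x_i,y_j\}\big)\le3\varepsilon.\tag{5}$$

Let $i_0,j_0$ be best responses to $z$, and let $\mathrm{val}$ be the value of $A$. Since $g_{i_0j_0}(A,z)\ge0$, inequality (5) gives $x_{i_0},y_{j_0}\ge1-\mu$. Now apply (5) to $(i,j_0)$ and to $(i_0,j)$, and use $7\varepsilon\le\beta$. This gives

$$(Ay)_i\le\mathrm{val}-\beta\quad(i\ne i_0),\qquad (x^\top A)_j\ge\mathrm{val}+\beta\quad(j\ne j_0).\tag{6}$$

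It follows that

$$\mathrm{val}-\beta/8\le\bar x^\top Ay\le\mathrm{val}+\varepsilon/4-\beta(1-\bar x_{i_0}).$$

Hence $\bar x_{i_0}>1/2$ and $a=i_0$. In the same way, $b=j_0$.

So $z$ has the form $(\tilde x,\tilde y)$, and all the functions (4) are nonpositive at the corresponding point. For the first function this holds because $\mathrm{Gap}_A(z)/\mu\le\beta/8$. For the others it follows from (6). Therefore $M$ has value at most zero.

Self-play thus returns $w$ with every coordinate of $Mw$ at most $q=\beta/128$. The last two rows of $M$ give $\|x'-2w_1\|_1\le q$ and $\|y'-2w_2\|_1\le q$. Every function in (4) is then at most $2q+6q=\beta/16$, and the final check passes. ∎

At rank one, a stronger conclusion replaces Lemma D.3.

**Lemma D.5 (Small rank-one games).** *In the setting of Lemma 2.2, let $r=1$ and $\|A\|\le\alpha\sqrt k$. Then $\alpha\le4\varepsilon$.*

*Proof.* Write $A=uv^\top$ with $\|u\|\le1$ and $\|v\|=\|A\|$. Choose a row $i$ of total $N$-mass at most $t/k$. At least $k-1$ columns have $y_j\le1/2$. Choose one such column $j$ of total $N$-mass at most $2t/k$.

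Let $\sigma\in\{-1,1\}$ be the sign of $\sum_{l\ne j}v_ly_l$. Obtain $u'$ from $u$ by setting $u'_i=\sigma$. Put $v'_j=0$ and $v'_l=(1-\alpha)v_l+\sigma\alpha$ for $l\ne j$. Then $B=u'v'^\top\in\mathcal F_1$.

The entries of $B-A$ have magnitude at most $3\alpha\sqrt k$ in row $i$, at most $\alpha\sqrt k$ in column $j$, and at most $2\alpha$ elsewhere. Their $N$-weighted sum of squares is at most $(9+2+4)t\alpha^2<1$. So $z$ is valid for $B$, and

$$2\varepsilon\ge g_{ij}(B,z)=\sigma\langle v',y\rangle\ge\alpha(1-y_j)\ge\alpha/2 .\qquad∎$$

### D.3 Scheduling

An *attempt at scale $\alpha\le1$* uses the parameters

$$(\theta,\beta)=\big(\alpha\sqrt k,\ \alpha\big)\quad\text{if }r=1,\qquad
(\theta,\beta)=\Big(\alpha k^{1/4},\ \frac{\alpha}{36r^2k^{1/4}}\Big)\quad\text{if }r\ge2 .$$

It runs Lemma D.2 if $\theta<1$, and then runs Lemma D.4. With total failure probability $\delta$, its expected cost is at most $C_rk^\kappa\alpha^{-2}\log(k/\delta)$.

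Put $t=2V$. Some verifier has cost at most $t$ on $A$ and some good pair. Let $\alpha\le1/(4\sqrt t)$. If $d_r(A)>\theta$, then $\theta<1$, and Lemmas 2.2 and D.2 show that the attempt returns a pair with probability at least $1-\delta$. If $d_r(A)\le\theta$, Lemma D.4 gives the same conclusion, through Lemma D.3 for $r\ge2$ and Lemma D.5 for $r=1$. The conditions needed by the two routines are invariant under relabeling.

For $\ell=1,2,\dots$, run an attempt at scale $\alpha_\ell=2^{-(\ell-1)/2}\alpha_1$ with failure probability $1/(20\ell^2)$. Stop at the first returned pair. The total error probability is below $1/10$. Every game has finite verification cost, so the policy stops almost surely throughout $\mathcal F_r$.

Let $\ell_0$ be the first index with $\alpha_{\ell_0}\le1/(4\sqrt t)$. Attempt $\ell_0+s$ is reached with probability at most $20^{-s}$. The expected total cost is therefore at most

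$$C_rk^\kappa\alpha_{\ell_0}^{-2}\log(2k\ell_0).$$

Taking $\alpha_1=1/(4\sqrt t)$ proves the bound on $D_r(A)$. Taking $\alpha_1=1$ gives $\alpha_{\ell_0}^{-2}\le32t$ and $\ell_0=O(\log(t+2))$, which proves the bound for a single policy.

With no rank restriction, part 2 of Lemma 2.2 already shows that $z$ is $(\alpha/2)$-robust. Use the same schedule with Lemma D.4 alone and $\beta=\alpha/2$. ∎

## E Proofs of Theorems 5.1 and 5.2

### E.1 Perturbing a Pivot

For $M_{ab}\ne0$, the *cross factors* of $M$ at $(a,b)$ are $u=M_{:,b}/M_{ab}$ and $w^\top=M_{a,:}$. Subtracting $uw^\top$ is one step of Gaussian elimination and lowers the rank by one. For two pairs of vectors, put

$$\mathrm{dev}=\|u'-u\|\|w\|+\|u\|\|w'-w\|+\|u'-u\|\|w'-w\| .$$

This quantity bounds $\|u'w'^\top-uw^\top\|$.

**Lemma E.1 (Dominant pivots are stable).** *Let $p=|M_{ab}|\ge2\gamma>0$, and suppose all entries of $M$ in row $a$ and column $b$ have magnitude at most $2p$. If $M'$ is within $\gamma$ of $M$ on that row and column, their cross factors satisfy $\mathrm{dev}\le17\gamma$.*

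*Proof.* We have $\|u\|\le2$, $\|w\|\le2p$, and $\|w'-w\|\le\gamma$. Also

$$|u'_i-u_i|=\frac{|(M'_{ib}-M_{ib})-u_i(M'_{ab}-M_{ab})|}{|M'_{ab}|}\le\frac{6\gamma}{p}.$$

The three terms of $\mathrm{dev}$ are at most $12\gamma$, $2\gamma$, and $3\gamma$. ∎

**Lemma E.2 (Joining nearby low-rank matrices).** *Let $A,B$ be real matrices of rank at most $r$ with $\|A-B\|\le\gamma$, where $\gamma>0$. Then $B-A=X+Y+Z$, where $\|X\|+\|Y\|+\|Z\|\le20^r\gamma$ and $A+\lambda X+\lambda'Y+\lambda\lambda'Z$ has rank at most $r$ for all real $\lambda,\lambda'$.*

*Proof.* We remove one cross from each matrix, with $\mathrm{dev}\le19\gamma$.

If $\|A\|\ge2\gamma$, pivot both matrices at an entry of $A$ of largest magnitude and apply Lemma E.1. Otherwise pivot each matrix at its own largest entry, using zero factors for a zero matrix. Rescale the factors so that $\|u\|,\|w\|\le\sqrt{2\gamma}$ and $\|u'\|,\|w'\|\le\sqrt{3\gamma}$. Then $\mathrm{dev}\le(9+4\sqrt6)\gamma<19\gamma$.

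The remainders have rank at most $r-1$ and differ by at most $20\gamma$. By induction, $A=\sum_{l\le r}u_lw_l^\top$ and $B=\sum_{l\le r}u'_lw_l'^\top$, with total deviation at most $(20^r-1)\gamma$. Define $X,Y,Z$ by expanding

$$\sum_{l\le r}\big(u_l+\lambda(u'_l-u_l)\big)\big(w_l+\lambda'(w'_l-w_l)\big)^\top .\qquad∎$$

### E.2 Proof of Theorem 5.1

Put $\zeta_s=35^{s-r}\gamma/73$. At stage $s=0,\dots,r$, the procedure holds a known matrix $\widehat A$ of rank at most $s$, initially zero. Write $E=A-\widehat A$ and $\zeta=\zeta_s$. Entries and mixed payoffs of $E$ are estimated by sampling $A$ and subtracting known values.

Assume that all estimates are accurate. We maintain the following invariant:

$$\text{there is a matrix }R\text{ with }\operatorname{rank}R\le r-s\text{ and }\|E-R\|\le\zeta .$$

**Check.** Compute an exact equilibrium $(x,y)$ of $\widehat A$. Estimate all coordinates of $Ey$ and $x^\top E$ to accuracy $\zeta$. If every estimate has magnitude at most $22\zeta$, return $(x,y)$. This happens by stage $r$, when $R=0$.

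On return, $\|Ry\|\le24\zeta$ and $\|x^\top R\|\le24\zeta$. Put

$$R'=(\mathrm{Id}-\mathbf 1x^\top)\,R\,(\mathrm{Id}-y\mathbf 1^\top).$$

Then $R'y=0$, $x^\top R'=0$, $\operatorname{rank}R'\le r-s$, and $\|R'-R\|\le72\zeta$. Hence $(x,y)$ is an exact equilibrium of $B=\widehat A+R'$. This matrix has rank at most $r$, and $\|B-A\|\le73\zeta\le\gamma$.

**Pivot search.** If the check fails, it identifies a row or column of $E$ containing an entry of magnitude above $21\zeta$. Estimating that line to accuracy $\zeta/2$ locates a cell of magnitude at least $20\zeta$.

In step $n=0,1,\dots$, estimate the row and column of the current cell to accuracy $q_n=(4/3)^n\zeta$. If some estimated magnitude exceeds $3/2$ times that of the current cell, move to such a cell. Otherwise stop.

Let $p\ge20q_n$ be the true current magnitude. A move reaches magnitude at least $\frac32p-\frac52q_n\ge\frac43p$, so the inequality $p\ge20q_n$ persists. At a stop, all entries of the row and column have magnitude at most $\frac32p+\frac52q_n\le2p$.

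**Update.** Estimate the final row and column to accuracy $\zeta$, and add the product of their cross factors to $\widehat A$. Subtract from $R$ its own cross at the same cell, where $R$ is nonzero. By Lemma E.1, each of these two crosses is within $17\zeta$ of the cross of $E$. The invariant therefore holds at the next stage, with error $35\zeta=\zeta_{s+1}$.

**Cost.** An update replaces $\|E\|$ by at most $5\|E\|+17\zeta$, so $\|E\|\le C_r$ throughout. Each search thus ends while $q_n\le C_r$. Give search step $n$ failure probability $c_r2^{-n}$, and give each other group of estimates failure probability $c_r$. For small $c_r$ these sum to at most $1/10$. The total cost is at most

$$C_r\sum_{n\ge0}k(3/4)^{2n}\gamma^{-2}\big(\log(2k)+n\big)\le C_rk\gamma^{-2}\log(2k).$$

Impose this bound as a cap, and return an arbitrary pair if it would be exceeded. ∎

### E.3 Proof of Theorem 5.2

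Choose a verifier with expected cost at most $t=2V_r^{\rm all}(A)$ on all relabelings of $A$ and all their good pairs. Put $\alpha=1/(4\sqrt t)$ and $\gamma=\alpha/(2\cdot10^4\cdot20^r)$.

**Equilibria of nearby games are good.** Let $B$ have rank at most $r$, with $\|B-A\|\le\gamma$. Take $X,Y,Z$ from Lemma E.2. Fix a good pair $z$ and indices $i,j$, and write $g=g_{ij}(\cdot,z)$.

For $|\lambda|,|\lambda'|\le100$, the matrix $A+\lambda X+\lambda'Y+\lambda\lambda'Z$ is within $\alpha/2$ of $A$. Lemma 2.2 gives

$$\lambda g(X)+\lambda'g(Y)+\lambda\lambda'g(Z)\le3\varepsilon-g(A).$$

Setting one parameter to zero bounds $|g(X)|$ and $|g(Y)|$ by $(3\varepsilon-g(A))/100$. Averaging over $(\lambda,\lambda')$ and $(-\lambda,-\lambda')$ gives the same bound for $|g(Z)|$. Therefore

$$|g(B)-g(A)|\le0.03\big(3\varepsilon-g(A)\big).\tag{7}$$

Let $z^*$ be an exact equilibrium of $A$. By (7), $\mathrm{Gap}_B(z^*)\le0.09\varepsilon$. Suppose an exact equilibrium $\hat z$ of $B$ were not good for $A$. Then some $z$ on the segment from $z^*$ to $\hat z$ has $\mathrm{Gap}_A(z)=\varepsilon/4$. Convexity gives $\mathrm{Gap}_B(z)\le0.09\varepsilon$. But (7), applied at indices attaining $\mathrm{Gap}_A(z)$, gives $\mathrm{Gap}_B(z)\ge0.16\varepsilon$. This is a contradiction. The same argument applies to every relabeling of $A$.

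**The policy.** Truncate the verifier at $20t$ queries, rejecting if it has not stopped. It still accepts invalid pairs with probability at most $0.1$ throughout $\mathcal F_r$. On relabelings of $A$, it accepts good pairs with probability at least $0.85$.

In cycle $\ell$, obtain a candidate from Theorem 5.1 at accuracy $\gamma$. Decide on it by the majority of $C\ell$ runs of the truncated verifier, so that these two error bounds fall to $2^{-\ell}/20$. Alternate queries between these cycles and a run of self-play with gap $\varepsilon$ and failure probability $1/20$. Return the first answer.

This policy stops almost surely and errs with probability at most $1/10$ throughout $\mathcal F_r$. On a relabeling of $A$, each cycle accepts with probability at least $0.8$. Cycle $\ell$ costs at most $C_rk\gamma^{-2}\log(2k)+C\ell t$. The expected total cost is therefore at most $C_rk\log(2k)\,t$. ∎
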